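# A Short Proof of the Characterization of Fast and Steady Inquiry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulte characterized the inductive problems that a method can solve reliably, with undominated convergence time, and with at most $n$ retractions. This paper gives a simpler proof of his theorem by treating speed and retractions separately. First, every reliable method that always offers an unrefuted hypothesis can be made undominated in convergence time without adding a retraction. Second, one explicit rule offers unrefuted hypotheses and attains the bound on retractions. The same argument proves Schulte's characterizations of bounded retractions without the demand for speed.

## 1. Speed and Steadiness in Inductive Inquiry

An inquirer who is sure to reach the truth in the long run may also hope to reach it early, and with few reversals of opinion. These hopes can conflict, since an early conjecture may have to be withdrawn. The culminating result of [Schulte 1999], Theorem 17, says exactly when they can be met together. A reliable method with undominated convergence time can start with a hypothesis $H$ and retract at most $n$ times just in case the background knowledge is not a *data-minimal $n$-feather* for $H$.

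The only earlier proof that I know is the original one, which builds the method by induction on $n$. Each step chooses methods for subproblems, modifies them to preserve the previous conjecture along selected data streams, and splices them together. A nested case analysis then verifies reliability and the bound on retractions, and a further argument verifies speed.

For retractions alone, there are short arguments that rank the evidence by iterated topological derivatives, in the tradition of Cantor and Hausdorff. See [Luo and Schulte 2006] for languages, [de Brecht 2013] for functions, and [Alexander 2014, Theorem 3.2] for sets; [Mourad 2026] treats related ranks for multivalued functions. These characterizations place no demand on convergence time, and that demand can change the number of retractions required.

The proof below removes convergence time from the problem first. Proposition 3 shows that undominated speed costs exactly as many retractions as always offering a hypothesis that fits the data. What remains can be done by a rule that reads a rank directly off the definition of a feather. No methods for subproblems are constructed, no derivatives are needed, and the only induction on $n$ is a short one for the lower bound. Every fact used is proved in Section 6.

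## 2. Discovery Problems and Their Solutions

The framework is that of [Schulte 1999]. A **data stream** is an infinite sequence of items from an arbitrary set, and a **proposition** is a set of data streams. I write $\varepsilon|k$ for the first $k \geq 0$ items of $\varepsilon$. For a finite sequence $e$, its length is $lh(e)$, and $[e]$ is the set of streams extending it. Between sequences, $\subseteq$ means "is an initial segment of". For a proposition $L$, put $L_e = L \cap [e]$.

Fix a **discovery problem** $(\mathcal H, K)$. The background knowledge $K$ is a nonempty proposition. The hypotheses in $\mathcal H$ are nonempty, pairwise disjoint propositions that cover $K$, and $\mathcal H(\varepsilon)$ is the one that contains $\varepsilon \in K$. A **node** is a finite sequence $e$ with $K_e \neq \emptyset$. It **refutes** $H$ if $K_e \cap H = \emptyset$.

A **method** $\delta$ assigns a proposition to each finite sequence; only its values at nodes matter. It **conjectures** $H \in \mathcal H$ at $e$ if $\emptyset \neq \delta(e) \subseteq H$. If there is no such $H$, for instance if $\delta(e) = \emptyset$, it **abstains**. It **starts with** $H$ if it conjectures $H$ at the empty sequence $\emptyset$.

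**Definition 1.** *Let $\delta$ be a method and let $\varepsilon \in K$.*

1. *The **modulus** $mod(\delta,\varepsilon)$ is the least $m$ such that $\delta$ conjectures $\mathcal H(\varepsilon)$ at $\varepsilon|k$ for all $k \geq m$, or $\infty$ if there is none. The method is **reliable** if its modulus is finite throughout $K$.*[1]
2. *The method is **data-minimal** if no reliable method **dominates** it, that is, has a modulus that is no larger on any stream in $K$ and smaller on some.*
3. *The method **changes its mind** at $\varepsilon|(k+1)$ if it conjectures a hypothesis at $\varepsilon|k$ that it does not conjecture at $\varepsilon|(k+1)$. The number of such changes along $\varepsilon$ is $MC(\delta,\varepsilon)$. The method has **at most $n$ mind changes** if this number is at most $n$ throughout $K$.*

Schulte's versions of the riddle of [Goodman 1983] will serve as illustrations. Let $H_{green}$ contain just the stream of green emeralds. Let $H_{grue(t)}$ contain just the stream that is green before observation $t$ and blue from then on. The $m$-iterated Riddle admits $H_{green}$ and $H_{grue(1)}, \dots, H_{grue(m)}$, and $K$ is their union.

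[1] Definition 2 of [Schulte 1999] is printed with a strict inequality. I follow the convention $k \geq m$, which the proof of his Theorem 8 uses and which that theorem needs at the empty sequence. The assumptions of nonemptiness and covering are tacit in his paper.

## 3. Fast Convergence and Consistency With the Data

A reliable method $\delta$ **projects** at a node $e$ if it keeps its conjecture at $e$ forever along some $\tau \in K_e$, that is, if $mod(\delta,\tau) \leq lh(e)$ for some $\tau \in K_e$. The following criterion is Theorem 8 of [Schulte 1999].[2]

**Lemma 2.** *A reliable method is data-minimal $\iff$ it projects at every node.*

Call a method **data-consistent** if at every node it conjectures a hypothesis that the node does not refute. A reliable method that projects everywhere is data-consistent, but the converse fails. In the 2-iterated Riddle, a data-consistent method may start with $H_{grue(2)}$ and abandon it whatever the colour of the first emerald.

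One might try to repair such a method by holding on to each hypothesis until it is refuted. In general this destroys reliability: "some emerald is blue" can be false without ever being refuted. A false prediction of the *entire data stream*, however, is always refuted. So let the inquirer pick one stream that would make the method's conjecture true, and consult the method again only when the data depart from that stream.

**Proposition 3.** *For every reliable, data-consistent method $\delta$ there is a reliable, data-minimal method $\delta^*$ that starts with the same hypothesis and satisfies $MC(\delta^*,\varepsilon) \leq MC(\delta,\varepsilon)$ for all $\varepsilon \in K$.*

Keeping a complete prediction until it fails is the idea behind identification by enumeration [Gold 1967], and Schulte also follows selected streams within his induction. The simplification comes from applying the device once, to an arbitrary finished method. I know of no earlier statement of this reduction.

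[2] The notion of undominated convergence time is due to [Gold 1967]. For related criteria in function and language learning, see [Jantke and Beick 1981] and [Case and Moelius 2008], which also describes a characterization due to Wiehagen.

## 4. The Structure of Fast and Steady Convergence

**4.1. Feathers and Safe Hypotheses.** Feathers originate in [Kelly 1996, Ch. 4]. The two kinds needed here are those of Definitions 13 and 16 in [Schulte 1999]. Read $F_n(L,H)$ as saying that $L$ is an $n$-feather for $H$, and $\text{DM-}F_n(L,H)$ as saying that it is a data-minimal $n$-feather for $H$.

**Definition 4.** *Let $L \subseteq K$ and $H \in \mathcal H$.*

1. *$F_0(L,H)$ and $\text{DM-}F_0(L,H)$ both mean that $L \not\subseteq H$.*
2. *$F_{n+1}(L,H)$ means that some $\varepsilon \in L - H$ satisfies $F_n(L_{\varepsilon|k}, \mathcal H(\varepsilon))$ for all $k$.*
3. *$\text{DM-}F_{n+1}(L,H)$ means that either $L \cap H = \emptyset$, or some $\varepsilon \in L - H$ satisfies one of the following:*

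   (a) *$\text{DM-}F_n(L_{\varepsilon|k}, \mathcal H(\varepsilon))$ for all $k$;*

   (b) *for some $k$, $L_{\varepsilon|k} \cap H = \emptyset$ and $\text{DM-}F_n(L_{\varepsilon|k}, H')$ holds for every $H' \in \mathcal H$ that meets $L_{\varepsilon|k}$.*

It is easier to work with the negations. Say that $H$ is **$n$-safe** at a node $e$ if $F_n(K_e,H)$ fails, and **strongly $n$-safe** at $e$ if $\text{DM-}F_n(K_e,H)$ fails. Nothing is $(-1)$-safe in either sense.

**Lemma 5.** *For $n \geq 0$, a hypothesis $H$ is $n$-safe at $e$ $\iff$ (A) holds. It is strongly $n$-safe at $e$ $\iff$ (A) and (B) hold with "safe" read as "strongly safe".*

(A) *For every $\varepsilon \in K_e - H$, the hypothesis $\mathcal H(\varepsilon)$ is $(n-1)$-safe at some node $d$ with $e \subseteq d \subset \varepsilon$.*

(B) *The node $e$ does not refute $H$, and at every node $d \supseteq e$ that does, some unrefuted hypothesis is $(n-1)$-safe.*

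Reliability forces (A), and data-consistency forces (B). This gives the lower bound.

**Lemma 6.** *Suppose that a reliable method $\delta$ conjectures $H$ at a node $e$, and changes its mind at most $n$ times after $e$ on each stream in $K_e$. Then $H$ is $n$-safe at $e$. If $\delta$ is data-consistent, then $H$ is strongly $n$-safe at $e$.*

**4.2. The Record Rule.** Fix $n$ and either sense of safety. The **rank** $r(d)$ of a node $d$ is the least $m$ for which some hypothesis is $m$-safe at $d$, or $\infty$ if there is none. When the rank is finite, choose a hypothesis $H_d$ that is $r(d)$-safe at $d$. Call $d$ a **record** if $r(d) \leq n$ and every proper initial segment of $d$ has greater rank. The **record rule** with bound $n$ is this:

> At $e$, conjecture $H_d$ for the latest record $d \subseteq e$. If there has been no record, abstain.

Conjecturing by rank is a familiar idea. Schulte sketches a similar rule after his Theorem 15, and the work cited in Section 1 uses others. The point here is that the rule works unchanged for strong safety, where it also avoids refuted hypotheses.

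**Lemma 7.**

1. *If every stream in $K$ passes through a node at which some hypothesis is $n$-safe, then there is a reliable method with at most $n$ mind changes.*
2. *If $H$ is $n$-safe at $\emptyset$, then there is such a method that starts with $H$. If $H$ is strongly $n$-safe at $\emptyset$, the method can also be taken to be data-consistent.*

**4.3. The Characterizations.** In the main theorem, the equivalence of (1) and (3) is Theorem 17 of [Schulte 1999]. Condition (2) is the link between them.

**Theorem 8.** *For every $H \in \mathcal H$ and $n \geq 0$, the following are equivalent.*

1. *Some reliable, data-minimal method starts with $H$ and has at most $n$ mind changes.*
2. *Some reliable, data-consistent method starts with $H$ and has at most $n$ mind changes.*
3. *$\text{DM-}F_n(K,H)$ fails.*

For example, take $n = 1$ in the $m$-iterated Riddle. Condition (A) holds for every hypothesis, because the data eventually determine the stream. Condition (B) asks that any evidence refuting the hypothesis determine the stream. This is so for $H_{green}$ and $H_{grue(m)}$. It fails for $H_{grue(t)}$ with $t < m$, since $t$ green emeralds refute that hypothesis and leave at least two streams open. So exactly two initial conjectures allow data-minimality with one mind change, in agreement with Schulte's Proposition 12.

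Ordinary safety gives his Lemma 14 and Theorem 15.

**Theorem 9.** *Let $H \in \mathcal H$ and $n \geq 0$.*

1. *Some reliable method starts with $H$ and has at most $n$ mind changes $\iff$ $F_n(K,H)$ fails.*
2. *Some reliable method has at most $n$ mind changes $\iff$ for each $\varepsilon \in K$ there is a $k$ for which $F_n(K_{\varepsilon|k},\mathcal H(\varepsilon))$ fails.*

## 5. Conclusion

Data-minimality compares a method with all its reliable rivals on all data streams. Data-consistency can be checked one conjecture at a time. Yet the two demands permit exactly the same bounds on retractions. Whatever extra retractions a fast inquirer suffers are therefore due to having to name an unrefuted hypothesis at every stage. That obligation is condition (B), and it is the whole difference between the two kinds of feather.

## 6. Proofs

**Lemma 2.** *A reliable method is data-minimal $\iff$ it projects at every node.*

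**Proof.** The argument is essentially Schulte's.

($\Rightarrow$) Suppose that $\delta$ does not project at $e$. Choose $\tau \in K_e$ with least modulus $m$, so that $m > lh(e)$. Change $\delta$ at the single node $d = \tau|(m-1)$, making it conjecture $\mathcal H(\tau)$ there. This lowers the modulus on $\tau$. It raises no modulus, since every stream in $K_d \subseteq K_e$ had modulus at least $m > lh(d)$. So a reliable method dominates $\delta$.

($\Leftarrow$) Suppose that $\delta$ projects everywhere, and that $mod(\delta',\varepsilon) < mod(\delta,\varepsilon) = m$ for some $\varepsilon \in K$. At $e = \varepsilon|(m-1)$, the method $\delta'$ conjectures $\mathcal H(\varepsilon)$ and $\delta$ does not. Choose $\tau \in K_e$ with $mod(\delta,\tau) \leq lh(e)$. Then $\delta$ conjectures $\mathcal H(\tau)$ at $e$, so $\mathcal H(\tau) \neq \mathcal H(\varepsilon)$. Hence $mod(\delta',\tau) > lh(e) \geq mod(\delta,\tau)$, and $\delta'$ does not dominate $\delta$. ■

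**Proposition 3.** *For every reliable, data-consistent method $\delta$ there is a reliable, data-minimal method $\delta^*$ that starts with the same hypothesis and satisfies $MC(\delta^*,\varepsilon) \leq MC(\delta,\varepsilon)$ for all $\varepsilon \in K$.*

**Proof.** Assign a stream $\tau_e \in K_e$ to each node $e$, in order of length. If the stream assigned to the immediate predecessor of $e$ extends $e$, keep it. Otherwise, or if $e = \emptyset$, call $e$ a *surprise*, and choose $\tau_e \in K_e$ in the hypothesis that $\delta$ conjectures at $e$. Data-consistency makes this possible. Put $\delta^*(e) = \mathcal H(\tau_e)$.

Thus $\delta^*$ conjectures what $\delta$ conjectured at the latest surprise. In particular, it starts as $\delta$ does. Along any $\varepsilon \in K$, its conjectures form a subsequence of those of $\delta$, with some terms repeated, so $MC(\delta^*,\varepsilon) \leq MC(\delta,\varepsilon)$.

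If there are infinitely many surprises along $\varepsilon$, then $\delta^*$ converges to $\mathcal H(\varepsilon)$ because $\delta$ does. If there is a last surprise $e$, then $\tau_e = \varepsilon$, and $\delta^*$ is correct from $e$ on. So $\delta^*$ is reliable. Finally, for any node $e$ there is no surprise after $e$ along $\tau_e$. Hence $\delta^*$ projects everywhere, and it is data-minimal by Lemma 2. ■

**Lemma 5.** *For $n \geq 0$, a hypothesis $H$ is $n$-safe at $e$ $\iff$ (A) holds. It is strongly $n$-safe at $e$ $\iff$ (A) and (B) hold with "safe" read as "strongly safe".*

**Proof.** For $n = 0$, condition (A) says that $K_e \subseteq H$, and this implies (B). For $n > 0$, negate Definition 4 with $L = K_e$. For $\varepsilon \in K_e$, the sets $L_{\varepsilon|k}$ are exactly the sets $K_d$ with $e \subseteq d \subset \varepsilon$, so the negations of clauses 2 and 3(a) are the two readings of (A). Every node $d \supseteq e$ that refutes $H$ lies on a stream in $K_e - H$, so the negation of the rest of clause 3 is (B). ■

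**Lemma 6.** *Suppose that a reliable method $\delta$ conjectures $H$ at a node $e$, and changes its mind at most $n$ times after $e$ on each stream in $K_e$. Then $H$ is $n$-safe at $e$. If $\delta$ is data-consistent, then $H$ is strongly $n$-safe at $e$.*

**Proof.** For the second claim, read "safe" in the strong sense throughout. Use induction on $n$, beginning with $n = -1$, where the supposition is impossible because $K_e \neq \emptyset$.

Let $n \geq 0$. If $\delta$ conjectures some $H' \neq H$ at a node $d \supseteq e$, it has spent a mind change on the way from $e$ to $d$. At most $n-1$ remain on each stream in $K_d$, so $H'$ is $(n-1)$-safe at $d$. On each $\varepsilon \in K_e - H$, reliability supplies such a $d$ with $H' = \mathcal H(\varepsilon)$. This is (A). If $\delta$ is data-consistent, then $e$ does not refute $H$, and at each node $d \supseteq e$ that does, $\delta$ conjectures an unrefuted $H' \neq H$. This gives (B). Now apply Lemma 5. ■

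**Lemma 7.**

1. *If every stream in $K$ passes through a node at which some hypothesis is $n$-safe, then there is a reliable method with at most $n$ mind changes.*
2. *If $H$ is $n$-safe at $\emptyset$, then there is such a method that starts with $H$. If $H$ is strongly $n$-safe at $\emptyset$, the method can also be taken to be data-consistent.*

**Proof.** (1) The argument holds for either sense of safety. Use the record rule with bound $n$, and let $\varepsilon \in K$. There is a record on $\varepsilon$, and the ranks of successive records decrease strictly within $\{0,\dots,n\}$. The rule changes its mind only at records after the first, hence at most $n$ times. The last record $d$ has the least rank of any node on $\varepsilon$. If $\varepsilon \notin H_d$, then (A) would supply a node on $\varepsilon$ of smaller rank. So the rule is reliable.

For strong safety, moreover, the rule never conjectures a refuted hypothesis. If $d$ is the latest record at $e$, then $r(d) \leq r(e)$, whereas if $e$ refuted $H_d$, then (B) would give $r(e) < r(d)$.

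(2) Let $m = r(\emptyset) \leq n$, and use the record rule with bound $m$. It never abstains, since $\emptyset$ is a record. If $m = n$, choose $H_\emptyset = H$. If $m < n$, replace the conjecture at the single node $\emptyset$ by $H$, which adds at most one mind change. For strong safety the resulting method is data-consistent, by the previous paragraph and because (B) says that $\emptyset$ does not refute $H$. ■

**Theorem 8.** *For every $H \in \mathcal H$ and $n \geq 0$, the following are equivalent.*

1. *Some reliable, data-minimal method starts with $H$ and has at most $n$ mind changes.*
2. *Some reliable, data-consistent method starts with $H$ and has at most $n$ mind changes.*
3. *$\text{DM-}F_n(K,H)$ fails.*

**Proof.** By Lemma 2, a reliable data-minimal method conjectures at each node $e$ the hypothesis $\mathcal H(\tau)$ for some $\tau \in K_e$. So it is data-consistent, and (1) implies (2). Proposition 3 gives the converse. Condition (3) says that $H$ is strongly $n$-safe at $\emptyset$. Hence (2) implies (3) by Lemma 6, and (3) implies (2) by Lemma 7(2). ■

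**Theorem 9.** *Let $H \in \mathcal H$ and $n \geq 0$.*

1. *Some reliable method starts with $H$ and has at most $n$ mind changes $\iff$ $F_n(K,H)$ fails.*
2. *Some reliable method has at most $n$ mind changes $\iff$ for each $\varepsilon \in K$ there is a $k$ for which $F_n(K_{\varepsilon|k},\mathcal H(\varepsilon))$ fails.*

**Proof.** ($\Rightarrow$) Given such a method $\delta$, apply Lemma 6 at $\emptyset$ for (1), and at $\varepsilon|k$ with $k = mod(\delta,\varepsilon)$ for (2).

($\Leftarrow$) Apply Lemma 7(2) for (1), and Lemma 7(1) for (2). ■
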